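\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds of Generalization Error in Self-Explaining\\
Partial Concept Bottleneck Model:\\
Tacit concepts can make any explanation stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial concept bottleneck model (PCBM) predicts through supervised (explicit) and unsupervised (tacit) concepts.
Its self-explaining version, CBM-AUC, lets the weights of the concepts depend on the input and adds a derivative penalty that is meant to keep them interpretable.
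It has not been known what this penalty costs in generalization, or what it guarantees.
We answer both questions for general nonlinear networks.
Suppose that the task needs more than the $H_1$ available tacit concepts, the weights are bounded, and the explicit concepts have bounded slope.
Then the least loss of an $L$-Lipschitz network is of order $L^{-\min(H_1,4)}$, up to one logarithm when $H_1=4$.
This order is attained with zero penalty and exact explicit concepts, while the network displays any prescribed explanation that adds up to the prediction.
The construction also gives a prior distribution supported on networks with zero penalty.
Once the above loss is $o(1/n)$, its Bayesian generalization error is $\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold of an unconstrained network.
\end{abstract}

\section{Introduction}

Neural networks used in medicine or driving are expected to give reasons for their outputs.
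A concept bottleneck model (CBM) does so by predicting annotated concepts and computing the output from them \citep{Koh}.
The annotations seldom contain everything that the task needs.
A partial CBM (PCBM) therefore places $H_1$ unsupervised, or tacit, concepts beside the $H_2$ supervised, or explicit, ones.
For three-layered linear networks, \citet{HS24} bounded the real log canonical threshold (RLCT) of PCBM and concluded that its Bayesian generalization error is asymptotically at most that of CBM.

One of the models behind that study has a further ingredient.
CBM with additional unsupervised concepts (CBM-AUC) \citep{SN22} follows the self-explaining neural network (SENN) \citep{AJ18} and predicts
\begin{equation}
f(x)=\theta(x)c(x),
\end{equation}
where $c(x)$ is the concept vector and the relevance matrix $\theta(x)$ is presented as the explanation.
An unrestricted $\theta(x)$ could compute the output by itself.
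To prevent this, training penalizes the residual
\begin{equation}\label{eq:R}
R(x)=Df(x)-\theta(x)Dc(x),
\end{equation}
where $D$ is the Jacobian in $x$.
We call a network \emph{stable} if $R=0$ almost everywhere.
The relevances of a stable network behave, to first order, like regression coefficients.

\citet[Section 5]{HS24} leave open the generalization performance of CBM-AUC and its difference from that of PCBM.
They identify the derivative restriction as the obstacle, since no prior distribution corresponding to it was available.
Behind this lies a basic question about the model: when the concepts are too few for the task, can a network be both accurate and stable, and does its explanation then mean anything?

In this paper, we determine the cost of stability up to constant factors, apart from one logarithm when $H_1=4$.
If the tacit concepts and the output are $L$-Lipschitz and the relevances are $\Lambda$-Lipschitz, the least loss is of order
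\begin{equation}\label{eq:rate}
L^{-H_1}+(L\Lambda)^{-2}.
\end{equation}
The exponents do not involve the input dimension, the output dimension, or the number of explicit concepts, and the lower bound holds at every depth and width.
The networks that attain \eqref{eq:rate} can imitate an arbitrary explanation, so a single tacit concept suffices to defeat the penalty.
They also supply a prior that satisfies the restriction exactly and to which singular learning theory applies.

The paper proceeds as follows.
Section \ref{sec:rel} reviews earlier work, and section \ref{sec:pre} recalls Bayesian inference and singular learning theory.
Section \ref{sec:main} states the results, section \ref{sec:dis} discusses them, and section \ref{sec:con} concludes.
The proofs are in appendices \ref{app:main} and \ref{app:bayes}.

\section{Related Works}\label{sec:rel}

Earlier analyses of the generalization cost of a concept layer concern linear networks.
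\citet{Koh} studied least squares.
\citet{HS23,HS24} treated CBM and PCBM by singular learning theory \citep{W09}, using the RLCT of reduced rank regression \citep{AW05}.
In these models $\theta$ is constant, so the residual vanishes automatically.
\citet{BS26} applied the same theory to physics-informed networks, whose losses also contain derivatives.

That concept models can rely on unintended information is known as leakage \citep{Mah21,Par25}.
\citet{Zh19} attacked the explanations of self-explaining models experimentally.
\citet{And20} proved that gradient explanations can be changed by altering a network off the data manifold.
Our inputs have full support, and our networks satisfy the restriction on the whole domain.
We know of no earlier upper or lower bound on the loss caused by the SENN restriction.

The equation $R=0$ is a contact condition of the kind studied by \citet{Gro96}.
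Its solutions have derivatives of low rank.
Maps of low rank can have large images \citep{Kau79}, and in the simplest contact case the solutions factor through trees \citep{WY14}.
These facts suggested our construction.
Its tools are the random partitions and multiscale partitions of unity of Lipschitz extension theory \citep{LN05}, and the use of several tree-like coordinates recalls \citet{LS05}.
\citet{KS24} showed qualitatively that topological obstructions to autoencoding can be confined to small sets.
Our lower bound, which rests on the classical degree formula, measures how small such a set can be.

\section{Preliminaries}\label{sec:pre}

Throughout, the input $X$ has a positive continuous density on $\cX=[0,1]^N$, and $|\cdot|$ is the Euclidean or Frobenius norm.

\subsection{Framework of Bayesian Inference}

Let $\mu_w(x)$ be a vector-valued regression function with a parameter $w\in\cW\subset\RR^d$, and let $\varphi$ be a prior density.
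We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i=\mu^0(X_i)+\xi_i$ and $\xi_i$ is standard Gaussian and independent of $X_i$.
For us, $Y_i$ consists of the output and the explicit concepts.
Write $p(y|w,x)$ and $q(y|x)$ for the Gaussian densities with identity covariance and means $\mu_w(x)$ and $\mu^0(x)$.
Write $\langle\cdot\rangle$ for the posterior average.
The free energy, the Bayesian generalization error, and the Gibbs generalization error are
\begin{align}
F_n&=-\log\int\varphi(w)\prod_{i=1}^n p(Y_i|w,X_i)\,dw,\\
G_n&=\E_X\, D_{\mathrm{KL}}\big(q(\cdot|X)\,\|\,\langle p(\cdot|w,X)\rangle\big),\qquad
G_n^{\mathrm{g}}=\big\langle\tfrac12\E_X|\mu_w(X)-\mu^0(X)|^2\big\rangle .
\end{align}
The last one is the average error of a single network drawn from the posterior.

\subsection{Singular Learning Theory}

\begin{defi}[Analytic Model and RLCT]\label{def:an}
A model is analytic if $\cW$ is a closed ball, $\varphi$ is smooth and positive on $\cW$, the map $(w,x)\mapsto\mu_w(x)$ is real analytic near $\cW\times\cX$, $\mu^0=\mu_{w^0}$ for an interior point $w^0$, and
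$K(w)=\frac12\E|\mu_w(X)-\mu^0(X)|^2$ is not identically zero.
The largest pole of the meromorphic continuation of $\int K(w)^z\varphi(w)dw$ is denoted by $-\lambda$, and $\lambda$ is the RLCT.
\end{defi}

We use the following results from \citet[Chapters 2, 6 and 7]{W09}.
The first is a consequence of Hironaka's resolution of singularities.

\begin{thm}[Watanabe]\label{thm:slt}
An analytic model has the following properties.
\begin{enumerate}
\item[(a)] $\cW$ is covered by the images of finitely many analytic maps $g$ on $[-1,1]^d$ such that
$K(g(v))=v^{2\kappa}b(v)$ and $\mu_{g(v)}(x)-\mu^0(x)=v^{\kappa}a(v,x)$.
Here $\kappa$ is a multi-index, $a$ and $b$ are analytic, and $b>0$.
\item[(b)] As $t\to0$, the prior mass $V(t)$ of $\{K<t\}$ is of order $t^\lambda(\log(1/t))^{m-1}$, where $m\ge1$ is the order of the pole.
\item[(c)] $\E[G_n]=\lambda/n+o(1/n)$.
\end{enumerate}
\end{thm}

\section{Main Theorem}\label{sec:main}

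Let $M$ be the output dimension and $H=H_1+H_2$, with $H_2\ge1$.
A \emph{network} is a pair of Lipschitz maps $c=[u;e]:\cX\to\RR^{H_1}\times\RR^{H_2}$ and $\theta=[\theta_1,\theta_2]:\cX\to\RR^{M\times H}$.
Here $u$ is the tacit and $e$ the explicit concept vector.
The output is $f=\theta c$, and the residual is \eqref{eq:R}.
The true explicit concepts $e^0$ and the true output $f^0$ are $C^1$ maps.
We assume that the vector $e^0(x)$ is never zero, as is the case for sigmoid concepts.

\begin{defi}[Loss of CBM-AUC]
For $\gamma\in[1,\infty]$, put
\begin{equation}
\cL_\gamma(c,\theta)=\E|f-f^0|^2+\E|e-e^0|^2+\gamma\,\E|R| ,
\end{equation}
where $\gamma=\infty$ means that only stable networks are admitted.
Given a constant $B$, let $\cN(L,\Lambda)$ be the set of networks with
\begin{equation}
\sup|\theta|\le B,\qquad \Lip(e)\le B,\qquad \Lip(u)\le L,\qquad \Lip(f)\le L,\qquad \Lip(\theta)\le\Lambda .
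\end{equation}
\end{defi}

\begin{defi}[Incomplete Concepts]
The concepts are incomplete if, at some interior point of $\cX$, the gradients of the $H_2$ components of $e^0$ and of some $H_1+1$ components of $f^0$ are linearly independent.
\end{defi}

When $N>H$ and $M>H_1$, this holds on an open dense set of $C^1$ tasks.
When $M\le H_1$, the tacit concepts can copy $f^0$, and the loss can be zero.
Put
\begin{equation}
\eps(L,\Lambda)=L^{-H_1}+(L\Lambda)^{-2},\qquad
\bar\eps(L,\Lambda)=
\begin{cases}
\eps(L,\Lambda)&(H_1\ne4),\\
L^{-4}+(L\Lambda)^{-2}\log L&(H_1=4).
\end{cases}
\end{equation}

\begin{thm}[Main Theorem]\label{thm:main}
Suppose that the concepts are incomplete and $B$ is sufficiently large.
There are constants $C$ and $L_0$ such that, for all $L_0\le L\le\Lambda$ and all $\gamma\in[1,\infty]$,
\begin{equation}
C^{-1}\eps(L,\Lambda)\ \le\ \inf_{\cN(L,\Lambda)}\cL_\gamma\ \le\ C\,\bar\eps(L,\Lambda).
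\end{equation}
The upper bound does not require incompleteness.
\end{thm}

The upper bound comes from a stronger statement.
Fix $B_1\ge1$.
A \emph{reference} is a pair $e:\cX\to\RR^{H_2}$, $A:\cX\to\RR^{M\times H_2}$ for which $|e|$, $1/|e|$, $|A|$, $\Lip(e)$, and $\Lip(A)$ are at most $B_1$.
It predicts $Ae$ and offers $A$ as its explanation.
No relation between $A$ and the derivative of the prediction is assumed.
Every Lipschitz predictor $f$ has this form for a suitable $B_1$, for example with $A=fe^T/|e|^2$.

\begin{thm}[Stabilization of an Arbitrary Explanation]\label{thm:mask}
Let $H_1\ge1$.
There are constants $B$, $C$, and $L_0$, depending only on $B_1$ and the dimensions, such that the following holds for $L_0\le L\le\Lambda$.
There is a function $s:\cX\to(0,1]$ with
\begin{equation}\label{eq:s}
\E\, s(X)^2\le C\,\bar\eps(L,\Lambda),
\end{equation}
and every reference $(e,A)$ has a stable network in $\cN(L,\Lambda)$ with the same explicit concepts $e$ and
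\begin{equation}\label{eq:close}
|f-Ae|+|\theta_2-A|+\sum_{j=1}^{H_1}|\theta_{1,j}u_j|\le Cs\quad\text{on }\cX,
\end{equation}
where $\theta_{1,j}$ is the $j$-th column of $\theta_1$.
Its output is
\begin{equation}\label{eq:lin}
f(x)=\sum_\iota\pi_\iota(x)A(p_\iota(x))\,e(x).
\end{equation}
The probability weights $\pi_\iota(x)$ and the points $p_\iota(x)\in\cX$ do not depend on the reference, and $|p_\iota(x)-x|\le Cs(x)$ whenever $\pi_\iota(x)\ne0$.
\end{thm}

We call this network the \emph{stabilization} of the reference.
Now let $(e_w,A_w)$ be real analytic near $\cW\times\cX$ with $e_w\ne0$, and suppose that $\mu_w=[A_we_w;e_w]$ is an analytic model with RLCT $\lambda$.
An example is an unconstrained deep $\tanh$ network with an output head and a sigmoid concept head.
Choose one $B_1$ for all $w$ and stabilize each $(e_w,A_w)$ in $\cN(L_n,\Lambda_n)$.
The image of $\varphi$ is a prior supported on stable networks.
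Quantities belonging to this stabilized model carry a tilde.

\begin{thm}[Bayesian Generalization Error in CBM-AUC]\label{thm:bayes}
Let $H_1\ge1$ and $L_0\le L_n\le\Lambda_n$.
\begin{enumerate}
\item[(a)] If $\bar\eps(L_n,\Lambda_n)=o(1/n)$, then
\begin{equation}
\E[\tilde G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad
\E|\tilde G_n^{\mathrm g}-G_n^{\mathrm g}|=o\Big(\frac1n\Big),\qquad
\E|\tilde F_n-F_n|\to0 .
\end{equation}
\item[(b)] If $\bar\eps(L_n,\Lambda_n)=O(1/n)$, then $\E[\tilde G_n^{\mathrm g}]=O(1/n)$.
\item[(c)] If the concepts are incomplete, every prior on the stable networks in $\cN(L_n,\Lambda_n)$ has Gibbs generalization error at least $C^{-1}\eps(L_n,\Lambda_n)$.
The same bound holds for any other learning rule that returns such a network.
\end{enumerate}
\end{thm}

For instance, let $\Lambda_n=L_n$ and $H_1\neq4$.
With incomplete concepts, a stable network can learn at the rate $1/n$ if and only if $L_n$ is at least of order $n^{1/\min(H_1,4)}$.

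\section{Discussion}\label{sec:dis}

We examine the results from four points of view and then list what remains open.

First, we compare CBM-AUC with PCBM and with full supervision.
The class $\cN$ allows tacit concepts to be rougher than explicit ones, which favors partial supervision.
To remove this advantage, let $\cN'(L)$ be $\cN(L,L)$ with the condition $\Lip(e)\le B$ relaxed to $\Lip(e)\le L$.

\begin{prop}[Comparison of Architectures]\label{prop:comp}
Suppose that the concepts are incomplete and that $B$ and $L$ are large.
The following hold uniformly in $\gamma\in[1,\infty]$.
\begin{enumerate}
\item[(a)] If $\theta$ is constant (PCBM), then $\cL_\gamma\ge C^{-1}$ for every concept encoder.
\item[(b)] If $H_1=0$ (full supervision), then $\inf_{\cN'(L)}\cL_\gamma\ge C^{-1}L^{-2}$.
\item[(c)] If $H_1\ge3$, then $\inf_{\cN'(L)}\cL_\gamma=o(L^{-2})$.
If $H_1\ge5$, this infimum is of exact order $L^{-4}$.
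\end{enumerate}
\end{prop}

The proof is in appendix \ref{app:comp}.
In the linear model of \citet{HS24}, leaving concepts unsupervised can lower the coefficient of $1/n$.
Here it changes an exponent.
As in their comparison, the loss of each model includes the concepts that it supervises.

Second, we consider what the penalty certifies.
Without tacit concepts it has real force: if $R=0$ and $De$ has full row rank, then $\theta$ is determined by $Df$ and $De$.
With one tacit concept, Theorem \ref{thm:mask} removes this guarantee.
Suppose that $H_2\ge2$ and the explicit concepts are positive.
We can assign zero relevance to a concept on which the task depends and keep $Ae^0=f^0$ by adjusting another column of $A$.
The stabilization has exact explicit concepts and zero penalty.
Its prediction error, its relevance for the hidden concept, and the contributions of its tacit concepts all tend to zero in mean square as $L\to\infty$.
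The proof shows that $f$ and $\theta$ are even smooth functions of $c$ near every input.

Third, the two terms of \eqref{eq:rate} have different origins.
The term $(L\Lambda)^{-2}$ is local.
At scales well below $1/(L\Lambda)$, a stable network is nearly a PCBM and misses one direction of the task.
The term $L^{-H_1}$ is topological.
By \eqref{eq:top}, a stable network makes errors of constant size on a set of probability at least $C^{-1}L^{-H_1}$.
In our construction, each tacit concept handles all inputs except those near a family of thin walls, and large errors occur only where all $H_1$ families meet.
The lower bounds use $Df=\theta Dc+R$ but not $f=\theta c$.
Hence they also cover a PCBM with a nonlinear head $f=g(c)$, provided that $\theta=Dg(c)$ satisfies the stated bounds.

Fourth, we relate Lipschitz maps to implemented networks.
Row by row, $R=\sum_jc_jD\theta_{\cdot j}$.
Mollifying a stable network at width $\delta$, after slightly shrinking the cube, therefore leaves a residual that is uniformly $O(L\Lambda\delta)$.
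Piecewise linear interpolants of smooth maps converge together with their derivatives, and they are ReLU networks.
Thus, for finite $\gamma$, the main theorem also holds for ReLU networks of unrestricted size, with other constants.
\citet{SN22} differentiate with respect to a backbone feature, which can be taken as our $x$.
They also use a discriminator loss for the tacit concepts, which we have omitted.
That loss is nonnegative, so the lower bounds are unaffected.
In Theorem \ref{thm:mask}, tacit concepts needed for such a purpose can be included in $e$ and are then left unchanged.

Several problems remain.
We have not closed the logarithmic gap at $H_1=4$, nor determined the exact order in $\cN'(L)$ for $H_1\le4$.
Theorem \ref{thm:bayes}(c) concerns single networks, and a predictive mixture might do better below the threshold.
Theorem \ref{thm:bayes} treats the prior constructed here and does not give the RLCT of every fixed penalized architecture.
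Finally, the constants depend on the dimensions, and we make no claim that gradient descent finds our networks.

\section{Conclusion}\label{sec:con}

We determined the order of the least loss of CBM-AUC with incomplete concepts, up to one logarithm when there are four tacit concepts.
We also constructed a prior that obeys the derivative restriction exactly and attains the Bayesian generalization error of an unconstrained network.
When tacit concepts are present, the restriction forces an accurate network to have large Lipschitz constants, but it does not force the explanation to be faithful.

\appendix
\section{Proof of Main Theorem}\label{app:main}

Write $k=H_1$.
Constants $C$ may change from line to line but never depend on $L$, $\Lambda$, $\gamma$, $n$, or the network.

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:mask}]
\emph{Step 1: grids.}
Put $\sigma(t)=\min\{t,\Lambda t^2/L\}$ for $t>0$.
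This function is increasing, and
\begin{equation}\label{eq:sigma}
\sigma(2t)\le4\sigma(t),\qquad \frac{\sigma(t)}{t}\le1,\qquad \frac{\sigma(t)}{t^2}\le\frac{\Lambda}{L},\qquad \sigma(1/\Lambda)=\frac1{L\Lambda}.
\end{equation}
Let $I=\lfloor\log_2\Lambda\rfloor$.
For $1\le j\le k$ and $0\le i\le I$, partition $\RR^N$ into a grid of half-open cubes of side $\sigma(2^{-i})$.
The shifts of these grids are chosen in Step 5.
Let $W_{ji}$ be the union of the boundaries of the cubes.
Let $p_{ji}(x)$ be the point of $\cX$ nearest to the center of the cube containing $x$.
For all other integers $i$, let $p_{ji}\equiv0$ and $W_{ji}=\emptyset$.
Each $p_{ji}$ is locally constant off $W_{ji}$.
Since $\sigma(t)\ge1$ for $t\ge1$,
\begin{equation}\label{eq:p}
|p_{ji}(x)-x|\le\sqrt N\,\sigma(2^{-i})\qquad(x\in\cX,\ i\le I).
\end{equation}
Let $\ell=L/C_0$, where $C_0$ is fixed in Step 4, and define
\begin{equation}
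z_j(x)=\max\Big\{\frac1\Lambda,\ \max_{0\le i\le I}\big(2^{-i}-\ell\operatorname{dist}(x,W_{ji})\big)\Big\}.
\end{equation}
Then $z_j$ is $\ell$-Lipschitz, takes values in $[1/\Lambda,1]$, and satisfies
\begin{equation}\label{eq:wall}
z_j\ge2^{-i}\quad\text{on }W_{ji}.
\end{equation}
Put $t(x)=\min_jz_j(x)$ and $s(x)=\sigma(t(x))$.

\emph{Step 2: weights.}
Fix smooth nonnegative functions $\chi$ and $\psi$ on $\RR$.
Let $\chi$ be positive exactly on $(1/8,1/2)$, and let $\psi=0$ on $(-\infty,1/16]$ and $\psi=1$ on $[1/8,\infty)$.
For $z\in(0,\infty)^k$, $1\le j\le k$, and $i\in\mathbb Z$, set
\begin{equation}
b_{ji}(z)=\chi(2^iz_j)\prod_{l=1}^k\psi(2^iz_l),\qquad
\pi_{ji}(z)=\frac{b_{ji}(z)}{\sum_{j',i'}b_{j'i'}(z)}.
\end{equation}
Let $t=\min_lz_l$, and call $(j,i)$ \emph{active} at $z$ if $2^it\ge1/16$ and $2^iz_j\le1/2$.
An active pair has $2^it\in[1/16,1/2]$, so there are at most $4k$ active pairs.
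All the other $b_{ji}$ vanish on a common neighborhood of $z$.
Taking $j$ with $z_j=t$ and $i$ with $2^it\in[3/16,3/8)$ shows that the denominator is at least $C^{-1}$.
Hence the $\pi_{ji}$ are smooth and sum to one, and
\begin{equation}\label{eq:pi}
|\partial_l\pi_{ji}|\le\frac Ct,\qquad|\partial_l\partial_{l'}\pi_{ji}|\le\frac C{t^2},\qquad
\partial_l\pi_{ji}=0\ \text{ if }z_l>8t .
\end{equation}
For the last claim, $z_l>8t$ gives $2^iz_l>1/2$ for every active $(j,i)$.
Thus $j\ne l$, and $\psi(2^iz_l)$ is locally equal to one.

\emph{Step 3: the network is stable.}
Define
\begin{equation}
\bar A(x)=\sum_{j,i}\pi_{ji}(z(x))A(p_{ji}(x)),\qquad
\bar A_l(x)=\sum_{j,i}(\partial_l\pi_{ji})(z(x))A(p_{ji}(x)),
\end{equation}
and define $\bar A_{ll'}$ in the same way with second derivatives.
With $\hat e=e/|e|$, the network is
\begin{equation}\label{eq:net}
u_l=|e|\,z_l,\qquad\theta_{1,l}=\bar A_l\hat e,\qquad
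\theta_2=\bar A-\sum_{l=1}^kz_l\bar A_l\,\hat e\hat e^T .
\end{equation}
The terms containing $\bar A_l$ cancel in $\theta c$, so $f=\bar Ae$.
This is \eqref{eq:lin}.

Fix $x_0\in\cX$.
If $(j,i)$ is active at $z(x_0)$, then $z_j(x_0)<2^{-i}$, and \eqref{eq:wall} gives $x_0\notin W_{ji}$.
So $p_{ji}$ is constant near $x_0$.
Summing over the active pairs, put
\begin{equation}
P(z)=\sum_{j,i}\pi_{ji}(z)A(p_{ji}(x_0)),\qquad g(u,e)=P(u/|e|)\,e .
\end{equation}
Near $x_0$ we have $\bar A=P\circ z$ and $\bar A_l=(\partial_lP)\circ z$.
The map $g$ is smooth near $c(x_0)$, and differentiating it shows that \eqref{eq:net} is exactly $\theta=(Dg)\circ c$.
Since $f=g\circ c$, the chain rule gives $Df=\theta Dc$ wherever $c$ is differentiable.
Thus $\theta$ is locally Lipschitz and $R=0$ almost everywhere.

\emph{Step 4: pointwise and Lipschitz bounds.}
A pair active at $z(x)$ has $2^i\le\Lambda/2$, hence $i\le I$, and it has $2^{-i}\le16t(x)$.
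By \eqref{eq:sigma} and \eqref{eq:p}, $|p_{ji}(x)-x|\le Cs(x)$.
The weights sum to one and their derivatives sum to zero.
Subtracting $A(x)$ inside each sum and using \eqref{eq:pi}, we obtain
\begin{equation}
|\bar A-A|\le Cs,\qquad|\bar A_l|\le\frac{Cs}{t}\le C,\qquad
z_l|\bar A_l|\le Cs,\qquad|\bar A_{ll'}|\le\frac{Cs}{t^2}\le\frac{C\Lambda}{L}.
\end{equation}
These give \eqref{eq:close} and $|\theta|\le C$, which determines $B\ge B_1$.
By Step 3, $D\bar A=\sum_l\bar A_lDz_l$ and $D\bar A_l=\sum_{l'}\bar A_{ll'}Dz_{l'}$ almost everywhere.
Therefore
\begin{equation}
|Du|+|Df|\le C(1+\ell),\qquad|D\theta|\le C(1+\ell+\ell\Lambda/L),
\end{equation}
with $C$ independent of $C_0$.
Since $\cX$ is convex, the network belongs to $\cN(L,\Lambda)$ once $C_0$ and $L_0$ are large.

\emph{Step 5: choice of the shifts.}
Shift all the grids independently and uniformly, and fix $x$.
If $z_j(x)>\tau\ge1/\Lambda$, there is an $i\in[0,I]$ with $2^{-i}>\tau$ and $\operatorname{dist}(x,W_{ji})<2^{-i}/\ell$.
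For a given $i$, the second event has probability at most
\begin{equation}
\frac{2N\,2^{-i}}{\ell\,\sigma(2^{-i})}\le C\Big(\frac1L+\frac{2^i}{\Lambda}\Big).
\end{equation}
We sum over $i$ and use the independence of $z_1(x),\dots,z_k(x)$ to get
\begin{equation}
\Pr[t(x)>\tau]\le C\Big(\frac{\log(2/\tau)}{L}\Big)^k+\frac{C}{(\Lambda\tau)^k}\qquad(1/\Lambda\le\tau\le1).
\end{equation}
Since $(\sigma^2)'(\tau)\le4\sigma(\tau)^2/\tau$, the mean of $s(x)^2$ over the shifts is at most
\begin{equation}
\frac1{(L\Lambda)^2}+C\int_{1/\Lambda}^1\sigma(\tau)^2\Big[\frac{\log^k(2/\tau)}{L^k}+\frac1{(\Lambda\tau)^k}\Big]\frac{d\tau}\tau .
\end{equation}
Because $\sigma(\tau)\le\tau$, the first term in the brackets contributes $O(L^{-k})$.
So does the second on $\tau\ge L/\Lambda$.
On the remaining range, the substitution $y=\Lambda\tau$ turns the second contribution into
\begin{equation}
\frac{C}{(L\Lambda)^2}\int_1^Ly^{3-k}\,dy .
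\end{equation}
This is $O(L^{-k})$ for $k<4$, because $\Lambda\ge L$.
It is $O((L\Lambda)^{-2}\log L)$ for $k=4$ and $O((L\Lambda)^{-2})$ for $k>4$.
By Fubini's theorem, some choice of the shifts satisfies \eqref{eq:s}.
\end{proof}

For $k\ge1$, the upper bound in Theorem \ref{thm:main} follows by taking $e=e^0$ and $A=f^0(e^0)^T/|e^0|^2$.
For $k=0$, take $e=e^0$ and $\theta=0$.

\subsection{Lower Bound}\label{app:low}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
\emph{Step 1: reduction to a cube.}
Keep only the $k+1$ outputs in the definition of incompleteness, together with the corresponding rows of $\theta$ and $R$.
Let $r=H+1$, and let $x_*$ be the point in that definition.
The $r$ functions
\[
y=[e^0;f^0](x)-[e^0;f^0](x_*)
\]
and $N-r$ linear functions $y'$ form $C^1$ coordinates near $x_*$.
Restrict them to a small box $Q\times Q'$ with $Q=[-2a,2a]^r$.
This change of variables alters the measure, the Lipschitz constants, and $|R|$ by bounded factors.

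Fix $y'$, and from now on differentiate only in $y$.
Put
\[
\Phi(y)=[e;f](y,y')-[e^0;f^0](x_*),\qquad\Delta(y)=\Phi(y)-y.
\]
By Fubini's theorem, it suffices to prove that
\begin{equation}\label{eq:goal}
\int_Q(|\Delta|^2+|R|)\,dy\ge C^{-1}\max\{L^{-k},(L\Lambda)^{-2}\}.
\end{equation}
We have $|De|\le C$ and $|Du|,|Df|,|R|\le CL$ almost everywhere.

\emph{Step 2: minors.}
Expand $\det D\Phi$ multilinearly in the $k+1$ rows of $Df=\theta Dc+R$.
The term without $R$ vanishes, since its $H+1$ rows lie in the span of the $H$ rows of $Dc$.
Every other term has a row of $R$, $k$ further rows of size at most $CL$, and the rows of $De$.
Hence
\begin{equation}\label{eq:det}
|\det D\Phi|\le CL^k|R| .
\end{equation}

Let $\hat\Phi(y)=y+\hat\Delta(y)$, where $\hat\Delta$ is $\Delta$ with each coordinate clipped to $[-a/2,a/2]$.
Almost everywhere, each row of $D\hat\Phi$ is the corresponding row of $D\Phi$ or a unit vector.
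We claim that every minor of order $r-1$ of $D\Phi$ or $D\hat\Phi$ is bounded by
\begin{equation}\label{eq:minor}
CL^k(1+|R|).
\end{equation}
This is clear if the minor uses at most $k$ rows of $Df$.
If it uses all $k+1$ of them, expand $Df=\theta_1Du+(\theta_2De+R)$.
The term that takes $\theta_1Du$ in every row vanishes, because $Du$ has only $k$ rows.
Each of the other terms is bounded by \eqref{eq:minor}.

\emph{Step 3: the topological term.}
Let $\beta$ be a smooth probability density supported in $[-a/2,a/2]^r$, and put
\[
\omega=\beta(v)\,dv_1\wedge\dots\wedge dv_r,\qquad
\eta=\Big(\int_{-\infty}^{v_1}\beta(\tau,v_2,\dots,v_r)\,d\tau\Big)dv_2\wedge\dots\wedge dv_r .
\]
Then $d\eta=\omega$, and $\eta$ is bounded.
Let $\zeta$ be smooth, supported in the interior of $Q$, and equal to one on $[-a,a]^r$.
For every Lipschitz map $\Psi:Q\to\RR^r$, Stokes' theorem and mollification give
\begin{equation}\label{eq:stokes}
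J(\Psi):=\int_Q\zeta\,\Psi^*\omega=-\int_Qd\zeta\wedge\Psi^*\eta .
\end{equation}

The map $\hat\Phi$ moves each coordinate by at most $a/2$.
So $\hat\Phi^*\omega$ is supported where $\zeta=1$.
Moreover, the linear homotopy from $\hat\Phi$ to the identity keeps $\partial Q$ away from the support of $\beta$.
The degree formula for Lipschitz maps \citep[Chapter 5]{FG95} therefore gives
\[
J(\hat\Phi)=\int_Q\beta(\hat\Phi)\det D\hat\Phi\,dy=\int\beta(v)\deg(\hat\Phi,Q,v)\,dv=1 .
\]
Outside $E=\{y:\max_i|\Delta_i(y)|>a/2\}$, the maps $\Phi$ and $\hat\Phi$ agree, and so do their derivatives almost everywhere.
By \eqref{eq:minor} and the right side of \eqref{eq:stokes},
$|J(\hat\Phi)-J(\Phi)|\le CL^k\int_E(1+|R|)$.
By \eqref{eq:det}, $|J(\Phi)|\le CL^k\int_Q|R|$.
Thus
\begin{equation}\label{eq:top}
1\le CL^k\Big(\operatorname{vol}(E)+\int_Q|R|\Big).
\end{equation}
Since $\operatorname{vol}(E)\le C\int_Q|\Delta|^2$, this proves the first bound in \eqref{eq:goal}.

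\emph{Step 4: the local term.}
Divide $Q$ into equal cubes of side $\rho\in[\delta/(2L\Lambda),\delta/(L\Lambda)]$, where $\delta$ is a small constant.
Fix one of them.
Write $\avg$ for the average over it and $\theta^*$ for the value of $\theta$ at its center.
The matrix $\theta_1^*$ has $k+1$ rows and $k$ columns, so there is a unit vector $v$ with $v^T\theta_1^*=0$.
Let $\nu=[-(\theta_2^*)^Tv;\,v]$.
Then $|\nu|\ge1$ and
\begin{equation}
D(\nu^T\Phi)=v^T(Df-\theta^*Dc)=v^T\big((\theta-\theta^*)Dc+R\big).
\end{equation}
By the Poincar\'e inequality, there is a number $b$ with
\[
\avg|\nu^T\Phi-b|\le C\rho\,(L\Lambda\rho+\avg|R|).
\]
On the other hand, $\avg|\nu^Ty-b|\ge C^{-1}|\nu|\rho$ for every $b$.
Dividing by $|\nu|$, we obtain
\begin{equation}
C^{-1}\rho\le\avg|\Delta|+C\rho\,(\delta+\avg|R|).
\end{equation}
For small $\delta$, it follows that $\avg|\Delta|\ge C^{-1}\rho$ or $\avg|R|\ge C^{-1}$.
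In either case $\avg(|\Delta|^2+|R|)\ge C^{-1}\rho^2$.
Summing over the cubes proves the second bound in \eqref{eq:goal}.
\end{proof}

\subsection{Comparison of Architectures}\label{app:comp}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
We use the notation of appendix \ref{app:low}.

(a) If $\theta$ is constant, then $v^Tf=v^T\theta_2e$, so $\nu^T\Phi$ is constant on all of $Q$.
Hence $\int_Q|\Delta|^2\ge\min_b\int_Q(\nu^Ty/|\nu|-b)^2\,dy\ge C^{-1}$.

(b) Here $k=0$, and $y_r$ is the coordinate given by the true output.
Write $\Delta=[\Delta_e;\Delta_f]$ and $\partial=\partial/\partial y_r$.
The last column of \eqref{eq:R} reads $1+\partial\Delta_f=\theta\,\partial\Delta_e+R_r$.
Multiply by a fixed smooth probability density $\beta$ supported inside $Q$ and integrate by parts:
\[
1=\int_Q\big((\partial\beta)\Delta_f-\partial(\beta\theta)\Delta_e+\beta R_r\big)\le CL\int_Q|\Delta|+C\int_Q|R| .
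\]
Thus $\int_Q(|\Delta|^2+|R|)\ge C^{-1}L^{-2}$.

(c) The upper bounds follow from Theorem \ref{thm:main} and $\cN(L,L)\subset\cN'(L)$.
Step 4 of appendix \ref{app:low} uses only $|Dc|\le CL$ and $\Lip(\theta)\le C\Lambda$, so it gives the lower bound $C^{-1}L^{-4}$ in $\cN'(L)$.
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

\begin{proof}
The generalization error of a stable network is $\cL_\infty/2$, so (c) follows from Theorem \ref{thm:main}.
For (a) and (b), put
\[
d_w=\mu_w-\mu^0,\qquad h_w=\tilde\mu_w-\mu_w,\qquad T(w)=\sqrt{nK(w)},\qquad\delta_n^2=n\,\E\, s(X)^2 .
\]
By \eqref{eq:s}, $\delta_n\to0$ in case (a), and $\delta_n$ is bounded in case (b).
Both $A_w$ and $\partial_wA_w$ are uniformly Lipschitz in $x$, and the weights and points in \eqref{eq:lin} do not depend on $w$.
Together with Theorem \ref{thm:slt}(a), this gives
\begin{equation}\label{eq:dh}
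|h_w(x)|+|\partial_wh_w(x)|\le Cs(x),\qquad|d_w(x)|\le C\,T(w)/\sqrt n .
\end{equation}

\emph{Step 1: the likelihoods.}
The log likelihood ratio of the original model is
\[
l(w)=\sum_{i=1}^n\big(\xi_i^Td_w(X_i)-\tfrac12|d_w(X_i)|^2\big).
\]
In a chart of Theorem \ref{thm:slt}(a), $|l+T^2|$ equals $T/\sqrt{b(v)}$ times the absolute value of
\[
\frac1{\sqrt n}\sum_{i=1}^n\Big(\xi_i^Ta(v,X_i)-\frac{v^\kappa}2\big(|a(v,X_i)|^2-\E|a(v,X)|^2\big)\Big).
\]
This sum and its $v$-derivatives are normalized sums of independent centered variables, so all their moments are bounded uniformly in $n$ and $v$.
The Sobolev embedding $W^{1,p}\subset L^\infty$ for $p>d$ then bounds the moments of its supremum over $v$.
Hence $|l+T^2|\le\Xi T$ on $\cW$, where every moment of $\Xi$ is bounded in $n$.

The log likelihood ratio of the stabilized model is $l+J$, where
\[
J(w)=\sum_{i=1}^n\big(\xi_i^Th_w(X_i)-d_w(X_i)^Th_w(X_i)-\tfrac12|h_w(X_i)|^2\big).
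\]
Let $\Sigma^2=\sum_is(X_i)^2$.
Given the inputs, the sum of the first terms and its $w$-derivatives are centered Gaussians of variance at most $C\Sigma^2$.
By the same embedding, its supremum over $w$ has conditional $p$-th moment at most $C_p\Sigma^p$.
By \eqref{eq:dh} and the Cauchy--Schwarz inequality, the other two sums are at most $C\Sigma T$ and $C\Sigma^2$ in absolute value.
Since $s\le1$, expanding the power gives $\E\,\Sigma^{2p}\le C_p(\delta_n^2+\delta_n^{2p})$ for integers $p\ge1$.
Therefore
\begin{equation}\label{eq:J}
|J|\le U(1+T)\quad\text{on }\cW,
\end{equation}
where every moment of $U$ tends to zero in case (a) and is bounded in case (b).

\emph{Step 2: posterior moments.}
For $0\le\alpha\le1$, let $\langle\cdot\rangle_\alpha$ be the average under the density proportional to $\varphi\exp(l+\alpha J)$.
Put $\Gamma=1+\Xi+U$.
Then $|l+\alpha J+T^2|\le\Gamma(1+T)$.
Integrating over $\{T<1\}$ shows that the normalizing constant is at least $V(1/n)\exp(-1-2\Gamma)$.
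On $\{T\ge6\Gamma\}$, the density is therefore at most $\varphi\exp(-T^2/2)/V(1/n)$.
Theorem \ref{thm:slt}(b) gives $V(y/n)\le Cy^\lambda V(1/n)$ for $y\ge1$.
Summing over the shells $\{j\le T<j+1\}$, we get
\begin{equation}\label{eq:mom}
\langle T^p\rangle_\alpha\le C_p\Gamma^p .
\end{equation}
By \eqref{eq:dh},
\begin{equation}\label{eq:gibbs}
\big|n\tilde G_n^{\mathrm g}-\langle T^2\rangle_1\big|\le C\big(\delta_n\langle T\rangle_1+\delta_n^2\big).
\end{equation}
Together with \eqref{eq:mom}, this proves (b).

\emph{Step 3: comparison of the posteriors.}
Assume case (a) from now on.
The derivative in $\alpha$ of the log normalizing constant is $\langle J\rangle_\alpha$.
The derivative of the average of a function is its covariance with $J$.
By \eqref{eq:dh}, \eqref{eq:J}, and \eqref{eq:mom},
\begin{equation}\label{eq:cmp}
\begin{gathered}
|\tilde F_n-F_n|\le CU\Gamma,\qquad
|\langle T^2\rangle_1-\langle T^2\rangle_0|\le CU\Gamma^3,\\
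\sqrt n\,|\langle d_w(x)\rangle_1-\langle d_w(x)\rangle_0|\le CU\Gamma^2 .
\end{gathered}
\end{equation}
Since $nG_n^{\mathrm g}=\langle T^2\rangle_0$, the claims about $\tilde F_n$ and $\tilde G_n^{\mathrm g}$ follow from \eqref{eq:gibbs}, \eqref{eq:cmp}, and H\"older's inequality.

\emph{Step 4: the predictive distribution.}
Let $m$ be a random vector with $|m|\le C$, and write $\langle\cdot\rangle$ for the average over $m$.
We claim that
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}\big(\mathrm N(0,I)\,\|\,\langle\mathrm N(m,I)\rangle\big)=\tfrac12|\langle m\rangle|^2+O(\langle|m|^3\rangle).
\end{equation}
Let $r(\xi)=\langle\exp(m^T\xi-|m|^2/2)\rangle$, with $\xi$ standard Gaussian.
Then $\E r=1$, and
\[
|r-1|\le\langle|m|\rangle\exp(C+C|\xi|),\qquad 1/r\le\exp(C+C|\xi|).
\]
Taylor's formula gives $-\E\log r=\frac12\E(r-1)^2+O(\langle|m|\rangle^3)$.
With an independent copy $m'$ of $m$, we have
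\[
\E(r-1)^2=\langle\langle\exp(m^Tm')\rangle\rangle-1=|\langle m\rangle|^2+O(\langle|m|^2\rangle^2).
\]
This proves \eqref{eq:kl}.

Apply \eqref{eq:kl} to $m=d_w(x)$ under $\langle\cdot\rangle_0$ and to $m=d_w(x)+h_w(x)$ under $\langle\cdot\rangle_1$, and integrate over $x$.
Using \eqref{eq:dh}, \eqref{eq:mom}, \eqref{eq:cmp}, and $s^3\le s^2$, we obtain
\[
n|\tilde G_n-G_n|\le C(U\Gamma^2+\delta_n)(\Gamma+\delta_n)+C\big(n^{-1/2}\Gamma^3+\delta_n^2\big).
\]
The expectation of the right side tends to zero.
Theorem \ref{thm:slt}(c) now gives $\E[\tilde G_n]=\lambda/n+o(1/n)$.
\end{proof}

\end{document}
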